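# A Two-Fifths Law for Online Tracking in Time-Varying Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately an online splitting method can follow the solution of a time-varying problem with strongly convex, non-differentiable costs and linear coupling constraints. No rank condition is imposed, and the multipliers may jump. When the data and the optimizer are Lipschitz in time and are sampled with period $\tau$, the minimax tracking error is of order $\tau^{2/5}$. The lower bound covers all randomized algorithms that solve a fixed number of block subproblems of the current sample. The perturbed proximal-ADMM of Zhang, Dall'Anese and Hong attains this order once its penalty is taken far outside the range previously analyzed. More generally, the minimax error is determined, up to constants, as a function of the data drift, the optimizer drift of any order, the computation per sample, and the number of past samples that can be revisited.

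## I. Introduction

Power grids, communication networks and streaming estimators give rise to optimization problems that change before they can be solved [2]. With samples taken at times $k\tau$, a common model is

$$
\text{(P1)}\qquad \min_{x\in\mathcal X_k,\ y\in\mathcal Y_k}\ f_k(x)+g_k(y)\quad\text{s.t.}\quad A_kx+B_ky=b_k ,
$$

where $f_k$ and $g_k$ are strongly convex. An online method performs a few operations on each block per sample. This paper asks how close to the optimal trajectory such a method can stay.

With smooth costs and well-conditioned constraints, ADMM and primal-dual dynamics track with an error proportional to the drift [3], [4], and prediction improves the order [5]. Without smoothness, [6] bounds an averaged fixed-point residual, provided that the whole fixed point, including its dual part, moves slowly. Another approach regularizes the dual variable and tracks a perturbed solution [7]–[9].

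Zhang, Dall'Anese and Hong [1] applied the last approach to (P1), removing the smoothness and rank assumptions. With perturbation $\gamma$, their estimate contains a bias of order $\sqrt\gamma$ and a lag of order at least $\tau/\gamma$. No tuning makes that estimate better than $\tau^{1/3}$, and [1] leaves its tightness open.

Limits on tracking have been established for smooth unconstrained problems [10], [11]. Accelerated tracking of function values without strong convexity is studied in [12]. These results do not determine what can be achieved for (P1).

The contributions are as follows.

- The algorithm of [1], with penalty $\tau^{-3/5}$ and perturbation $\tau^{4/5}$, tracks the *unperturbed* optimizer with error $O(\tau^{2/5})$ (Theorem 1).
- No algorithm with the same access to the problem achieves a better order, even for the fixed constraint $x=y$.
- Both statements are cases of one minimax formula, which also gives the value of prediction, of stored samples and of extra iterations (Theorem 2).

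**Table I.** Minimax error for data that are Lipschitz in time, with a fixed number of subproblems per sample.

| Samples that can be queried | Lipschitz optimizer | Optimizer with $r$-th differences $O(\tau^r)$ |
|---|---|---|
| The current one | $\Theta(\tau^{2/5})$ | $\Theta(\tau^{2r/(4r+1)})$ |
| All past ones | $\Theta(\tau^{1/2})$ | $\Theta(\tau^{r/(r+1)})$ |

Several tools are borrowed. Drift is measured through function values as in [13], and the one-step inequality is of the standard type in [14], [15]. Holding an old sample, and letting a hard instance advance with time, both appear in [10]. Maxima of shifted coordinates come from [16]. Chains split between two oracles come from [17], [18], and their random embedding from [18].

Two ingredients are, to the author's knowledge, new. The upper bound compares the dual iterate with a moving average of optimal multipliers. The lower bound uses a chain with slowly moving shortcuts, which keep the multiplier small but never appear in an oracle answer.

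Section II states the model and Section III the algorithm. Section IV contains the results, Section V an application, and Section VI the conclusion. Proofs are in the Appendix.

## II. Problem Formulation

Write $z=(x,y)$, $\mathcal Z_k=\mathcal X_k\times\mathcal Y_k$, and

$$
F_k(z)=f_k(x)+g_k(y),\qquad \rho_k(z)=A_kx+B_ky-b_k,\qquad \mathcal L_k(z,\lambda)=F_k(z)-\langle\lambda,\rho_k(z)\rangle .
$$

The constants $\mu,L,M,\delta,\sigma$ below are positive, and $r\ge1$ is an integer.

**Assumption 1.** The sets $\mathcal X_k,\mathcal Y_k$ are closed and convex. The functions $f_k,g_k$ are real-valued and $\mu$-strongly convex, and $\|[A_k\ B_k]\|\le L$. The Lagrangian has a saddle point $(z_k^*,\lambda_k^*)$, with $z$ ranging over $\mathcal Z_k$, such that $\|\lambda_k^*\|\le M$.

**Assumption 2 (data drift).** If $|j-k|=1$, then for each $z\in\mathcal Z_k$ there is $z'\in\mathcal Z_j$ with

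$$
|F_j(z')-F_k(z)|+M\|\rho_j(z')-\rho_k(z)\|+LM\|z'-z\|\le\delta .
$$

**Assumption 3 (optimizer drift).** With $(Sz)_k=z_{k-1}$ denoting the delay operator, $\|((1-S)^rz^*)_k\|\le\sigma$ for $k\ge r$.

For fixed sets, one may verify Assumption 2 with $z'=z$. For $r=1$, Assumption 3 reads $\|z_k^*-z_{k-1}^*\|\le\sigma$.

These assumptions do not make the multipliers move slowly. For example, minimize

$$
\tfrac12x^2+\tfrac12y^2+|x-(-1)^k\tau|+|y+(-1)^k\tau|\quad\text{s.t.}\quad x-y=0 .
$$

The optimizer is always zero and the cost drifts by $O(\tau)$, but the unique multiplier alternates between $-1$ and $1$.

**Algorithms.** Fix an integer budget $q\ge1$ and a memory $w\in\{1,2,\dots,\infty\}$. At time $k$, an algorithm receives $A_k,B_k,b_k$, makes at most $q$ adaptive oracle calls to each block, and outputs $z_k$.

A call to the first block specifies a sample $j$ with $k-w<j\le k$, together with one of the following:

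- a point of $\mathcal X_j$;
- a quadratic $\psi$ with $\nabla^2\psi\succ-\mu I$, which designates the point $\arg\min_{\mathcal X_j}(f_j+\psi)$.

The oracle returns the point, and the value and subdifferential of $f_j$ there. Calls to the second block are analogous. This includes subgradients, proximal steps in any metric, and exact ADMM subproblems.

The algorithm knows the constants above. It may randomize, remember all answers, and perform unlimited side computations. The usual online setting is $q=w=1$. The minimax tracking error is

$$
\mathcal E^*=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb E\,\limsup_{k\to\infty}\|z_k-z_k^*\| ,
$$

where the supremum covers all finite-dimensional problem sequences satisfying Assumptions 1–3.

## III. Online Proximal-ADMM with a Large Penalty

Split $f_k=f_{0,k}+f_{1,k}$ and $g_k=g_{0,k}+g_{1,k}$ into convex parts, where $f_{1,k},g_{1,k}$ have $L_1$-Lipschitz gradients and may be zero. With $\theta=1-\beta\gamma$, the algorithm of [1] is

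$$
\begin{aligned}
y_k&=\arg\min_{y\in\mathcal Y_k}\ g_{0,k}(y)+\big\langle\nabla g_{1,k}(y_{k-1})-B_k^T\big(\theta\lambda_{k-1}-\beta\rho_k(x_{k-1},y_{k-1})\big),y\big\rangle+\tfrac1{2\alpha}\|y-y_{k-1}\|^2,\\
x_k&=\arg\min_{x\in\mathcal X_k}\ f_{0,k}(x)+\big\langle\nabla f_{1,k}(x_{k-1})-A_k^T\big(\theta\lambda_{k-1}-\beta\rho_k(x_{k-1},y_k)\big),x\big\rangle+\tfrac1{2\alpha}\|x-x_{k-1}\|^2,\\
\lambda_k&=\theta\lambda_{k-1}-\beta\rho_k(x_k,y_k).
\end{aligned}\tag{1}
$$

The *simultaneous variant* uses $y_{k-1}$ in place of $y_k$ in the second line. The positive parameters are required to satisfy

$$
\frac1\alpha\ge L_1+2\beta L^2,\qquad \frac{\mu\alpha}{2}\le\beta\gamma\le1 .\tag{2}
$$

The analysis in [1] requires $\beta\le1$. Here $\beta$ will be large, which separates two time scales. The primal iterate averages over about $1/(\mu\alpha)$ samples, while the dual iterate forgets after about $1/(\beta\gamma)$ samples. The first scale is matched to the optimizer drift and the second to the data drift.

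For $r\ge2$, the primal warm start is replaced by a prediction, obtained from a variant of repeated exponential smoothing [19]. Given $\chi\in(0,1]$, set

$$
a=2^{-r-2}\chi,\qquad D=\frac{1-S}{1-(1-a)S},\qquad H=1-(1-S)D^{r-1},\qquad \hat z=Hz ,\tag{3}
$$

with sequences extended by zero to negative indices. The prediction $\hat z_k$ uses only earlier iterates, and equals $z_{k-1}$ when $r=1$.

## IV. Tracking Analysis

The first result concerns (1), with one iteration per sample.

**Theorem 1.** *Let Assumptions 1–3 hold with $r=1$, and let (2) hold. From any initial point, the iterates (1) satisfy*

$$
\limsup_{k\to\infty}\|z_k-z_k^*\|\le 6M\sqrt{\frac\gamma\mu}+12\sqrt{\frac{\delta}{\mu\beta\gamma}}+\frac{23}{\mu\alpha}\Big(\sigma+\frac{2\delta}{LM}\Big).\tag{4}
$$

The three terms are the perturbation bias, the error from outdated multipliers, and the primal lag.

**Corollary 1.** *If $\sigma,\delta=O(\tau)$, the choice*

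$$
\beta=\tau^{-3/5},\qquad\gamma=\tau^{4/5},\qquad\alpha=(L_1+2\beta L^2)^{-1}
$$

*gives tracking error $O(\tau^{2/5})$ as $\tau\to0$.*

To state the main result, define

$$
R=\frac{LM}{\mu q},\qquad\hat\sigma=\frac\sigma R,\qquad\hat\delta=\frac{\delta}{\mu R^2},
$$

$$
\Psi=\min\Big\{1,\ \ \hat\delta^{1/3},\ \ (\hat\sigma\hat\delta^{\,r})^{\frac1{4r+1}},\ \ \max\big\{\hat\sigma^{\frac1{r+1}},\ (\hat\sigma/w^r)^{\frac1{2r+1}}\big\}\Big\}.\tag{5}
$$

**Theorem 2.** *There are constants $c_r,C_r>0$, depending only on $r$, such that for all values of the parameters*

$$
c_rR\Psi\le\mathcal E^*\le C_rR\Psi .
$$

*The upper bound is attained by a deterministic algorithm. The lower bound already holds with $A_k=-B_k=(L/\sqrt2)I$, $b_k=0$, and $\mathcal X_k=\mathcal Y_k$ a fixed ball: for each algorithm, some fixed sequence of such problems gives $\limsup_k\|z_k-z_k^*\|\ge c_rR\Psi$ almost surely.*

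**Corollary 2.** *Fix $\mu,L,M,q,r$, and let $\sigma=\Theta(\tau^r)$ and $\delta=\Theta(\tau)$ as $\tau\to0$.*

1. *For each fixed finite $w$, $\mathcal E^*=\Theta(\tau^{2r/(4r+1)})$. In particular, the order in Corollary 1 is optimal.*
2. *For $w=\infty$, $\mathcal E^*=\Theta(\tau^{r/(r+1)})$.*
3. *For $r=1$, uniformly in $w$, $\mathcal E^*=\Theta\big(\min\{\tau^{2/5},\ \tau^{1/2}+(\tau/w)^{1/3}\}\big)$.*

*Remark (the mixed term).* At accuracy $\varepsilon$, the optimizer is predictable for $T_{\rm opt}=(\varepsilon/\sigma)^{1/r}$ samples, and a multiplier remains usable for $T_{\rm dat}=\mu\varepsilon^2/\delta$ samples. The third term of (5) corresponds to

$$
T_{\rm opt}\,T_{\rm dat}=(R/\varepsilon)^2 .
$$

In this regime the product of the two horizons decides what is attainable. For $r=w=1$, either drift bound alone gives order $\tau^{1/3}$, and together they give the strictly smaller order $\tau^{2/5}$.

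*Remark (prediction, storage and computation).* With Lipschitz data and fixed $q$ and $w$, no order of prediction reaches $\tau^{1/2}$. For $r=1$, storing up to $\tau^{-1/5}$ samples does not improve the order, whereas storing $\tau^{-1/2}$ samples gives the full benefit of storage. Also for $r=1$, error $O(\tau)$ requires $q=\Omega(1/\tau)$. That budget already suffices to solve each sample to the same accuracy from scratch.

## V. Example of Application

Consider multi-area dispatch as in [1, Sec. V]. An inverter has a cost of the form

$$
c_p(P_{\rm av}(t)-P)^2+c_qQ^2+\bar c_q|Q| ,
$$

and the areas are coupled by linearized power-flow equations, which may be redundant.

Suppose that the operating sets lie in a fixed ball and are Lipschitz in time in the Hausdorff distance. Suppose also that the cost is jointly Lipschitz in $(z,t)$ on that ball, and that $A,B,b$ are Lipschitz in $t$. Taking $z'$ to be the projection of $z$ onto the adjacent set verifies Assumption 2 with $\delta=O(\tau)$.

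If every variable carries a strongly convex cost, bounded multipliers exist, and the optimal dispatch is Lipschitz in time, then Corollary 1 applies. It needs no bound on the speed of the prices, which can jump when the binding constraints change. The operations per sample are exactly those of [1].

## VI. Conclusion

The minimax tracking error for (P1) has been determined up to constants. For Lipschitz data and optimizer it has order $\tau^{2/5}$, and the perturbed proximal-ADMM with a large penalty is optimal. The result is a dimension-free statement in an oracle model, and the tuning uses the drift bounds. Problems of small dimension or special structure may admit smaller errors.

## Appendix

### A. Proof of Theorem 1

Consider one fixed sample and omit its index. Put $\kappa=\mu\alpha/2$. For $v=(v_x,v_y)$, let

$$
|v|^2=\|v\|^2-\alpha\beta\|Bv_y\|^2
$$

for (1), and let $|v|=\|v\|$ for the simultaneous variant. By (2), $\frac12\|v\|^2\le|v|^2\le\|v\|^2$. Define

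$$
\Phi(v,u)=|v|^2+\frac{\alpha}{\beta(1+\kappa)}\|u\|^2 .
$$

An *$e$-minimizer* is a point of $\mathcal Z$ whose value is within $e$ of the minimum over $\mathcal Z$.

**Lemma 1.** *Let $\bar z$ be an $e$-minimizer of both $\mathcal L(\cdot,\bar\lambda)$ and $\mathcal L(\cdot,\nu)$, where $\|\nu\|\le M$. Under (2), let $n$ iterations of either variant take an arbitrary $(z,\lambda)$ to $(z',\lambda')$. Set $\bar\lambda'=\theta^n\bar\lambda+(1-\theta^n)\nu$. Then*

$$
\Phi(z'-\bar z,\lambda'-\bar\lambda')\le(1-\chi)\,\Phi(z-\bar z,\lambda-\bar\lambda)+\chi E^2,
$$

*where*

$$
\chi=1-(1+\kappa)^{-n},\qquad E^2=\frac4\mu\Big(2e+\gamma M^2+\frac{\|\rho(\bar z)\|^2}{\gamma}\Big).
$$

*Proof.* The point $\bar z$ is an $e$-minimizer for every multiplier on the segment $[\bar\lambda,\nu]$. By induction, it therefore suffices to treat $n=1$.

Put $\Delta=z'-z$, $v=z'-\bar z$ and $\varrho=\rho(z')-\rho(\bar z)$. The optimality conditions of the two primal steps, convexity and the descent lemma give

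$$
F(z')-F(\bar z)\le\langle\lambda',\varrho\rangle-\frac1\alpha\langle\Delta,v\rangle+\frac{L_1}2\|\Delta\|^2+J .
$$

Here $J=\beta\langle A\Delta_x,\varrho\rangle+\beta\langle B\Delta_y,Bv_y\rangle$ for (1), and $J=\beta\langle A\Delta_x+B\Delta_y,\varrho\rangle$ for the simultaneous variant.

The term $-\langle\Delta,v\rangle/\alpha$, together with $\beta\langle B\Delta_y,Bv_y\rangle$ when present, equals $(|z-\bar z|^2-|v|^2-|\Delta|^2)/(2\alpha)$. Apply Young's inequality to the rest of $J$. By (2), the terms quadratic in $\Delta$ have a nonpositive sum. Hence

$$
F(z')-F(\bar z)\le\langle\lambda',\varrho\rangle+\frac\beta2\|\varrho\|^2+\frac{|z-\bar z|^2-|v|^2}{2\alpha}.\tag{6}
$$

Let $u=\lambda-\bar\lambda$ and $u'=\lambda'-\bar\lambda'$. The dual update gives

$$
u'+\beta\varrho=\theta u-(1-\theta)\big(\nu+\rho(\bar z)/\gamma\big).
$$

By convexity of the squared norm,

$$
\langle u',\varrho\rangle+\frac\beta2\|\varrho\|^2=\frac{\|u'+\beta\varrho\|^2-\|u'\|^2}{2\beta}\le\frac{\theta\|u\|^2-\|u'\|^2}{2\beta}+\gamma M^2+\frac{\|\rho(\bar z)\|^2}\gamma .\tag{7}
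$$

Strong convexity at the midpoint of $z'$ and $\bar z$ yields

$$
\mathcal L(z',\bar\lambda')-\mathcal L(\bar z,\bar\lambda')\ge\frac\mu4\|v\|^2-2e .\tag{8}
$$

Subtract $\langle\bar\lambda',\varrho\rangle$ from both sides of (6), insert (7) and (8), and multiply by $2\alpha$. This gives

$$
(1+\kappa)|v|^2+\frac\alpha\beta\|u'\|^2\le|z-\bar z|^2+\theta\frac\alpha\beta\|u\|^2+\kappa E^2 .
$$

Since $\theta(1+\kappa)\le1$, division by $1+\kappa$ proves the claim. ∎

**Lemma 2.** *Let $\bar\lambda_0=\lambda_0^*$ and $\bar\lambda_k=\theta^n\bar\lambda_{k-1}+(1-\theta^n)\lambda_k^*$. Then $z_k^*$ is a $\frac{2\delta}{1-\theta^n}$-minimizer of $\mathcal L_k(\cdot,\bar\lambda_{k-1})$.*

*Proof.* Let $\mathcal D_k(\lambda)=\min_{\mathcal Z_k}\mathcal L_k(\cdot,\lambda)$. Assumption 2 implies

$$
|\mathcal D_{k+1}(\lambda)-\mathcal D_k(\lambda)|\le\delta\qquad\text{for }\|\lambda\|\le M.\tag{9}
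$$

The maximum of $\mathcal D_k$ on this ball is $F_k(z_k^*)$. Thus $G_k=F_k(z_k^*)-\mathcal D_k$ is convex, vanishes at $\lambda_k^*$, and satisfies $G_{k+1}\le G_k+2\delta$ on the ball. The numbers $e_k=G_k(\bar\lambda_{k-1})$ therefore obey $e_1\le2\delta$ and $e_{k+1}\le\theta^ne_k+2\delta$. Since $\mathcal L_k(z_k^*,\lambda)=F_k(z_k^*)$ for every $\lambda$, the claim follows. ∎

**Lemma 3.** *Let $0<\chi\le1$ and $E\ge0$.*

*(a) Suppose that nonnegative sequences satisfy, for all large $k$,*

$$
v_k^2\le(1-\chi)\Big(v_{k-1}+\sum_{j=1}^kc_jv_{k-j}+d_k\Big)^2+\chi E^2,
$$

*where $\sum_jc_j\le\chi/4$ and $\limsup d_k\le d<\infty$. Then $\limsup v_k\le2E+4d/\chi$.*

*(b) Let $z^*$ satisfy Assumption 3 and let $\hat z$ be given by (3). If, for some real numbers $\pi_k$,*

$$
\|z_k-z_k^*\|^2+\pi_k^2\le(1-\chi)\big(\|\hat z_k-z_k^*\|^2+\pi_{k-1}^2\big)+\chi E^2,
$$

*then $\limsup\|z_k-z_k^*\|\le2E+C\sigma\chi^{-r}$, where $C$ depends only on $r$.*

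*Proof.* (a) Note that $\sqrt{1-\chi}\,(1+\chi/4)\le1-\chi/4$. If all earlier terms are at most $V$, convexity gives

$$
v_k^2\le\big((1-\chi/4)V+d_k\big)^2+\chi E^2\le(1-\chi/4)V^2+4d_k^2/\chi+\chi E^2 .
$$

For large $V$ the right side is at most $V^2$, so $(v_k)$ is bounded. Taking upper limits, the same estimate holds for $V=\limsup v_k$, with $d$ in place of $d_k$. Thus $V^2\le16d^2/\chi^2+4E^2$.

(b) The coefficients of $D=1-aS/(1-(1-a)S)$ have absolute sum $2$, and $(1-S)(1-D)=aSD$. Consequently,

$$
H-S=aS(D+\dots+D^{r-1})
$$

has absolute coefficient sum at most $2^ra=\chi/4$. Moreover,

$$
\hat z-z^*=H(z-z^*)-\big(1-(1-a)S\big)^{1-r}(1-S)^rz^* .
$$

The norm of the last term has upper limit at most $a^{1-r}\sigma$. Apply (a) to $v_k^2=\|z_k-z_k^*\|^2+\pi_k^2$. ∎

**Completion of the proof.** Write $|\cdot|_k$ and $\Phi_k$ for the quantities of sample $k$. By Assumption 2, $\|\rho_k-\rho_{k-1}\|\le\delta/M$ on $\mathcal Z_{k-1}$.

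For $k\ge2$, let $v=z_{k-1}-z_{k-1}^*$. Comparing the points $(x_{k-1}^*,y_{k-1})$ and $z_{k-1}^*$ gives $\|(B_k-B_{k-1})v_y\|\le2\delta/M$. Hence

$$
\big||v|_k^2-|v|_{k-1}^2\big|\le\frac{4\alpha\beta L\delta}{M}\|v\|\le\frac{2\delta}{LM}\|v\| .
$$

As $|v|_k+|v|_{k-1}\ge\|v\|$, it follows that $|v|_k\le|v|_{k-1}+2\delta/(LM)$.

Set $v_k^2=\Phi_k(z_k-z_k^*,\lambda_k-\bar\lambda_k)$. Lemmas 1 and 2, with $n=1$, $\bar z=z_k^*$ and $\nu=\lambda_k^*$, give

$$
v_k^2\le(1-\chi)\Big(v_{k-1}+\sigma+\frac{2\delta}{LM}\Big)^2+\chi\,\frac4\mu\Big(\frac{4\delta}{\beta\gamma}+\gamma M^2\Big),
$$

where $\chi=\kappa/(1+\kappa)\ge\mu\alpha/4$. Lemma 3(a) and $\|z_k-z_k^*\|\le\sqrt2\,v_k$ yield (4). ∎

### B. Proof of Theorem 2: Upper Bound

Measure $z$, $F$ and $\rho$ in units of $R$, $\mu R^2$ and $LR$, respectively. Here and in Appendix C we may then assume

$$
\mu=L=R=1,\qquad M=q,\qquad\hat\sigma=\sigma,\qquad\hat\delta=\delta .
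$$

Put $\varepsilon=\Psi\le1$. Constants denoted by $C$ depend only on $r$.

Use the simultaneous variant with zero smooth parts and $\beta=1/(2\alpha)$. One iteration makes one call to each block. In Lemma 1,

$$
n\alpha/3\le\chi\le n\alpha/2\qquad\text{if }n\alpha\le1.\tag{10}
$$

Suppose that $\alpha\le1$, $\gamma=\alpha^2$, and the dual iterate starts at zero. Lemma 1 with $\bar z=z^*$ and $\bar\lambda=\nu=\lambda^*$ gives

$$
\|z'-z^*\|^2\le(1-\chi)\|z-z^*\|^2+4\alpha^2q^2 .\tag{11}
$$

There are four cases, according to which term attains the minimum in (5).

**Case 1: $\varepsilon=1$.** Treat each sample separately. One call per block finds the minimizer of $F_k$ over $\mathcal Z_k$. By strong convexity, it is within $LM/\mu=q$ of $z_k^*$.

Given an error bound $U\le q$, use (11) with $\alpha=U/(6q)$ and $n=\lceil6/\alpha\rceil\le42q/U$. The squared error becomes at most $U^2/8+U^2/9\le U^2/4$. Thus $j$ stages achieve error $q2^{-j}$ within $42(2^j-1)$ iterations. The remaining $q-1$ iterations therefore give error at most $C$.

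**Case 2: $\varepsilon=\delta^{1/3}$.** Run $q$ warm-started iterations per sample, with $\alpha=\varepsilon/q$ and $\gamma=\alpha^2$.

Fix a final time $K$. Starting from $\bar z_K=z_K^*$, use Assumption 2 backwards to choose $\bar z_k\in\mathcal Z_k$. With $j=K-k$,

$$
\|\bar z_k-\bar z_{k-1}\|\le\delta,\qquad\|\rho_k(\bar z_k)\|\le j\delta/q .
$$

By (9), $\bar z_k$ is a $2j\delta$-minimizer of $\mathcal L_k(\cdot,\lambda_K^*)$.

Put $v_k^2=\Phi(z_k-\bar z_k,\lambda_k-\lambda_K^*)$. Lemma 1 with $\bar\lambda=\nu=\lambda_K^*$, together with (10) and Young's inequality, gives

$$
v_k^2\le(1-\varepsilon/3)(v_{k-1}+\delta)^2+4\varepsilon^3(1+j\varepsilon)^2\le(1-\varepsilon/6)v_{k-1}^2+C\varepsilon^3(1+j\varepsilon)^2 .
$$

Summation gives $v_K^2\le(1-\varepsilon/6)^Kv_0^2+C\varepsilon^2$. Since $v_0$ grows at most linearly in $K$, the tracking error is at most $C\varepsilon$.

**Case 3: $\varepsilon^{4r+1}=\sigma\delta^r$.** The second term in (5) is at least $\varepsilon$, so $\delta\ge\varepsilon^3$. The fourth is also at least $\varepsilon$, so $\sigma\ge\varepsilon^{2r+1}$ and hence $\delta\le\varepsilon^2$. Choose

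$$
\alpha=\frac{\varepsilon^4}{q\delta},\qquad\gamma=\frac{\varepsilon^2}{q^2}.
$$

Then $q\alpha\le\varepsilon$ and $q\beta\gamma=\delta/(2\varepsilon^2)\in[\varepsilon/2,1/2]$, so (2) holds.

At sample $k$, run $q$ iterations from $(\hat z_k,\lambda_{k-1})$, using in (3) the value of $\chi$ from Lemma 1. Since $1-\theta^q\ge q\beta\gamma/2$, Lemma 2 permits $e=8\varepsilon^2$. Lemma 1 then supplies the hypothesis of Lemma 3(b), with $E^2=68\varepsilon^2$ and $\chi\ge\varepsilon^4/(3\delta)$. The tracking error is at most

$$
C\big(\varepsilon+\sigma\delta^r\varepsilon^{-4r}\big)=2C\varepsilon .
$$

**Case 4: $\varepsilon$ equals the fourth term.** Set

$$
m=\min\{w,\lfloor1/\varepsilon\rfloor\},\qquad N=\frac1{\varepsilon^2m},\qquad\alpha=\frac1{qN},\qquad\gamma=\alpha^2 .
$$

Then $m\le N\le\max\{1/(\varepsilon^2w),2/\varepsilon\}$, so $\sigma N^r\le2^r\varepsilon$.

During times $jm,\dots,jm+m-1$, run $qm$ iterations on sample $jm$, and call the result $\zeta_j$. Start them from a zero multiplier and the prediction $\hat\zeta_j$ given by (3). By (10) and (11), $\chi\ge m/(3N)$ and

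$$
\|\zeta_j-z_{jm}^*\|^2\le(1-\chi)\|\hat\zeta_j-z_{jm}^*\|^2+12\chi\varepsilon^2 .
$$

The $r$-th differences of $(z_{jm}^*)_j$ are at most $\sigma m^r$. Lemma 3(b) gives $\limsup_j\|\zeta_j-z_{jm}^*\|\le C\varepsilon$.

For $(j+1)m\le k<(j+2)m$, output the value at $k$ of the polynomial of degree less than $r$ through the points $(im,\zeta_i)$, $j-r<i\le j$. On the interval spanned by these nodes and $k$, Newton's formula places $z^*$ within $C\sigma m^r\le C\varepsilon$ of a polynomial of degree less than $r$. The extrapolation weights are bounded in terms of $r$. Hence the tracking error is at most $C\varepsilon$. ∎

### C. Proof of Theorem 2: Lower Bound

The optimizer will move along $N$ unknown orthogonal directions. These form a chain whose links alternate between $f$ and $g$, so that the directions are discovered one call at a time. Pulling the whole chain from one end would require a large multiplier. Moving *inlets* and *outlets* instead confine the tension to $O(\ell)$ links. Each outlet closes gradually before the algorithm reaches it.

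**1) Parameters.** Keep the normalization of Appendix B, and set

$$
N_0=\max\{(\varepsilon/\sigma)^{1/r},\,1/\varepsilon\},\qquad\ell_0=\frac1{\varepsilon^2N_0}.
$$

Then

$$
1\le\ell_0\le N_0,\qquad\frac{\varepsilon}{N_0^r}\le\sigma,\qquad\frac{\varepsilon^2}{\ell_0}\le\delta,\qquad\text{and either }\ell_0=N_0\text{ or }\ell_0\ge w.\tag{12}
$$

The bound involving $\delta$ follows from the second and third terms of (5). If $N_0=1/\varepsilon$, then $\ell_0=N_0$. Otherwise $\varepsilon^{r+1}>\sigma$, and the fourth term forces $\varepsilon^{2r+1}\le\sigma/w^r$, which is $\ell_0\ge w$.

Put

$$
N=8q\lceil N_0\rceil,\qquad\ell=8q\lceil\ell_0\rceil,\qquad h=\frac{c\,\varepsilon}{\sqrt N},
$$

where $0<c\le1/100$ will depend only on $r$. Then

$$
Nh\sqrt\ell\le16cq .\tag{13}
$$

A small number $\eta\in(0,h)$ is chosen next, and the dimension $d$ last.

Let $\vartheta(t)=(t(1-t))^r$ on $[0,1]$ and $\vartheta=0$ elsewhere. This function is $1$-Lipschitz and satisfies $\vartheta(t)\le t$ for $t\ge0$. Its derivative of order $r-1$ is Lipschitz, with a constant $\Lambda_r$.

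**2) The costs.** Let $u_1,\dots,u_N\in\mathbb R^d$ be orthonormal, and in this appendix write $x_i=\langle u_i,x\rangle$. For real $p\in[0,N]$, put $s=h\vartheta(p/N)$. For indices in $\{1,\dots,N\}$, define

$$
\begin{aligned}
\text{inlets:}\quad&I_j(x)=s-j\eta-x_j-\tfrac h\ell\big(j-\max\{1,p-\ell\}\big)_+,\\
\text{outlets:}\quad&O_{ji}(x)=x_j-x_i-(i-j)\eta-\tfrac{2h}\ell\,(p+2\ell-j)_+\qquad(j<i),\\
\text{caps:}\quad&K_i(x)=2|x_i|-2h .
\end{aligned}
$$

Let $\Pi_p(x)$ be the maximum of zero and all these functions. The *link* $(j,j+1)$ is the function $x_j-x_{j+1}-\eta$, for $1\le j<N$. Set

$$
\Gamma_{\rm o}(x)=\Big(\sum_{j\text{ odd}}(x_j-x_{j+1}-\eta)_+^2\Big)^{1/2},
$$

and define $\Gamma_{\rm e}$ likewise from the even links. For $\omega\in[0,1]$, let

$$
f(x)=\tfrac12\|x\|^2+\omega\big(q\Gamma_{\rm o}(x)+4Nh\,\Pi_p(x)\big),\qquad g(y)=\tfrac12\|y\|^2+\omega q\,\Gamma_{\rm e}(y).\tag{14}
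$$

Both costs are $1$-strongly convex. Both sets are the unit ball, and the constraint is $(x-y)/\sqrt2=0$.

**Lemma 4.** *If $\omega=1$ or $s=0$, the optimizer is $(x^*,x^*)$, where*

$$
x^*=\sum_{i=1}^N(s-i\eta)_+\,u_i ,
$$

*and there is a multiplier of norm at most $q$.*

*Proof.* We have $\|x^*\|\le c\varepsilon<1$. All inlets, outlets, caps and links are nonpositive at $x^*$. If $s=0$, then $x^*=0$ minimizes both costs, and zero is a multiplier.

Now let $\omega=1$, $j_0=\max\{1,\lfloor p-\ell\rfloor\}$ and $j_1=\lceil p+2\ell\rceil$. For each $i$ with $x_i^*>0$, put $i_0=\min\{i,j_0\}$ and $i_1=\min\{i,j_1\}$. Then

$$
-u_i=-u_{i_0}+\sum_{j=i_0}^{i_1-1}(u_j-u_{j+1})+(u_{i_1}-u_i).
$$

The terms on the right are the gradients of one inlet, of some links, and, if $i_1<i$, of one outlet. Each of these functions vanishes at $x^*$.

Multiply by $2x_i^*$ and sum over $i$. The resulting representation of $-2x^*$ has nonnegative weights with the following properties.

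- The inlets and outlets have total weight at most $4Nh$. Their contribution therefore lies in $\partial(4Nh\,\Pi_p)(x^*)$.
- Each link has weight at most $2Nh$. At most $3\ell+1$ consecutive links occur, hence at most $2\ell$ of each parity. By (13), the weight vector of each parity has norm at most $2Nh\sqrt{2\ell}\le46cq\le q$. By the Cauchy–Schwarz inequality, the two contributions lie in $\partial(q\Gamma_{\rm o})(x^*)$ and $\partial(q\Gamma_{\rm e})(x^*)$.

Thus $2x^*+\xi_f+\xi_g=0$, where $x^*+\xi_f\in\partial f(x^*)$, $x^*+\xi_g\in\partial g(x^*)$ and $\|\xi_g\|\le46\sqrt2\,cq$. The vector $\lambda^*=-\sqrt2\,(x^*+\xi_g)$ is a multiplier, and its norm is at most $94cq\le q$. ∎

**3) The time variation.** The problem sequence consists of episodes. Each uses an independent, uniformly random frame $(u_1,\dots,u_N)$ and has three phases:

1. With $p=0$, increase $\omega$ from $0$ to $1$ in $T$ equal steps.
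2. With $\omega=1$, take $p=2q,4q,\dots,N$.
3. With $p=N$, decrease $\omega$ to $0$ in $T$ equal steps.

In phases 1 and 3 we have $s=0$. Lemma 4 therefore verifies Assumption 1 throughout.

On the unit ball, the terms multiplied by $\omega$ in (14) are bounded independently of $d$ and of the frame. A large $T$, independent of $d$, ensures Assumption 2 in phases 1 and 3. In phase 2, each inlet and outlet is $(2h/\ell)$-Lipschitz in $p$, because $\ell\le N$. By (12), the cost changes per sample by at most

$$
4Nh\cdot\frac{2h}{\ell}\cdot2q\le\frac{2c^2\varepsilon^2}{\ell_0}\le\delta .
$$

For Assumption 3, note that $x^*$ is within $N^{3/2}\eta$ of $s\sum_iu_i$. Over all episodes, the latter sequence samples a curve made of disjoint bumps. In units of samples, the derivative of order $r-1$ of this curve has Lipschitz constant at most

$$
\Lambda_rh\sqrt N\,(2q/N)^r\le c\Lambda_r\sigma .
$$

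Hence the $r$-th differences of $z^*$ are at most $\sqrt2\,(c\Lambda_r\sigma+2^rN^{3/2}\eta)$. Choose $c$ and then $\eta$ so that this is at most $\sigma$ and

$$
(N+1)\eta\le\tfrac12\,4^{-r}h .\tag{15}
$$

Every realization of the frames now satisfies Assumptions 1–3.

**4) What a call reveals.** Call $m\in\{0,\dots,N\}$ a *cut* for a block if $(m,m+1)$ is not one of its links. Zero is a cut for both blocks. Of any two consecutive integers, at least one is a cut for a given block.

The *truncation at $m$* deletes all outlets, and every inlet, cap or link involving an index above $m$. It depends only on $u_1,\dots,u_m$.

**Lemma 5.** *Let $m$ be a cut for a block, with $p\le m\le p+\ell$. The block's cost equals its truncation on the open set*

$$
\{x:\ |x_i|<\eta/2\ \text{ for all } i>m\}.
$$

*Proof.* Every deleted link has both indices above $m$, so it is negative on this set. The same holds for outlets with $j>m$. Deleted caps are negative because $\eta<h$.

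For an inlet with $j>m$, we have $j\ge p+1$, and therefore

$$
\tfrac h\ell\big(j-\max\{1,p-\ell\}\big)\ge h\min\{p/\ell,1\}\ge hp/N\ge s .
$$

Hence $I_j\le-\eta-x_j<0$.

Finally, if $j\le m\le p+\ell$, then everywhere

$$
O_{ji}\le x_j-x_i-2h\le\max\{K_j,K_i\}.
$$

These outlets never change the maximum. ∎

**5) Arbitrary algorithms.** Fix an algorithm and an episode. Condition on the algorithm's random seed and on all earlier frames. Simulate the episode up to the sample with $p=N/2$, answering calls as follows.

- Calls to earlier episodes are answered truthfully.
- In phase 1, calls to the present episode use the truncation at $0$.
- In phase 2, at the sample with parameter $p$, the $i$-th call ($1\le i\le2q$), if it addresses the present episode, uses the truncation at a cut $m\in\{p+i-1,p+i\}$.

These cuts are nondecreasing, and are at most $N/2+2q\le3N/4$.

A call in phase 2 may address an older sample of the episode, with parameter $p'$. In that case $p-2q(w-1)\le p'\le p\le m$. If $\ell_0\ge w$, then $m\le p'+2qw\le p'+\ell$. Otherwise (12) gives $\ell=N$, and again $m\le p'+\ell$. So Lemma 5 applies to every truncated answer.

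A point $\tilde x$ returned at cut $m$ lies in the unit ball and depends only on $u_1,\dots,u_m$. Given these vectors, each $u_i$ with $i>m$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives

$$
\Pr\big(|\langle u_i,\tilde x\rangle|\ge\eta/2\big)\le\frac4{\eta^2(d-N)} .
$$

The same bound holds, with $m=3N/4$, for the projection onto the unit ball of the simulated $x$-output at $p=N/2$.

The number of calls in an episode is bounded independently of $d$. For large $d$, a union bound shows that all these inner products are smaller than $\eta/2$ in absolute value with probability at least $1/2$.

On that event, the true and truncated costs agree near each returned point, by Lemma 5. Their values and subdifferentials there coincide. A minimizer of a truncated subproblem is then a local minimizer of the true subproblem, and hence its unique minimizer. By induction over the calls, the actual run equals the simulated run.

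At $p=N/2$, we have $s=4^{-r}h$. Projection onto the ball does not increase the distance to $x^*$. The last $N/4$ coordinates and (15) therefore give

$$
\|z_k-z_k^*\|\ge\frac{\sqrt N}2\big(4^{-r}h-(N+1)\eta\big)\ge4^{-r-1}c\,\varepsilon .
$$

In each episode, this event has conditional probability at least $1/2$. By Lévy's conditional Borel–Cantelli lemma, it occurs infinitely often almost surely. By Fubini's theorem, there is a fixed sequence of frames for which this holds for almost every seed. This proves the lower bound with $c_r=4^{-r-1}c$. ∎

### D. Remarks on the Corollaries

In Corollary 1, $\beta\gamma=\tau^{1/5}$ and $\alpha=\Theta(\tau^{3/5})$. Thus (2) holds for small $\tau$, and each term of (4) is $O(\tau^{2/5})$.

Corollary 2 follows by substitution in (5), because

$$
\frac13\le\frac r{2r+1}<\frac{2r}{4r+1}<\frac r{r+1}.
$$

For $r=1$, the hard sequences are samples of continuous-time problems. Lemma 4 holds for real $p$, so $p$ and $\omega$ may be interpolated linearly between samples. The resulting cost and optimizer are Lipschitz in time, with constants at most $\delta/\tau$ and $\sigma/\tau$.
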